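# Optimal Rates for Online Learning of the F-measure Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast the threshold that maximizes the F-measure can be learned from a stream of $n$ examples. Liu, Zhang, Zhou and Yang (2018) expressed this threshold as the minimizer of a $\sigma$-strongly convex function. They bounded the optimization gap by $\widetilde O(\log(1/\delta)/(\sigma n))$, assuming that the posterior probability is learned uniformly at rate $1/\sqrt t$. We improve this theorem in two steps. First, under a weaker mean-square condition, we obtain the optimal bound $O(\log(1/\delta)/n)$, which has no factor $\log n$ and does not depend on class imbalance. Second, for the $d$-dimensional logistic model with bounded features and weights, we remove the assumption on the posterior learner and show that the minimax gap is
$$\Theta\Big(\min\Big\{\frac{d}{n\log (ed)},\ \frac1{\sqrt{n\log (en)}}\Big\}\Big).$$
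The feature distribution is arbitrary and unknown. The rate is attained in one pass and $O(nd)$ time, and it is strictly faster than the minimax rate for the posterior itself.

## 1 Introduction

The F-measure is a standard metric for imbalanced classification. It is maximized by comparing the posterior probability $\eta(\mathbf x)$ with a threshold $\theta_*$ that depends on the unknown distribution. An online method must therefore learn both objects without storing the data.

The FOFO algorithm of Liu et al. [1] learns $\theta_*$ by minimizing a $\sigma$-strongly convex function $Q$, where $\sigma$ has the order of the positive rate $\pi$. Their main theorem assumes that, with probability $1-\delta$, the posterior estimates satisfy
$$\sup_{\mathbf x}|\widehat\eta_t(\mathbf x)-\eta(\mathbf x)|\le K\sqrt{\log(1/\delta)/t}.\tag{1}$$
With its hidden factors written out, the conclusion is
$$Q(\widehat\theta)-Q(\theta_*)=O\big((1+K^2)\log n\,\log(n/\delta)/(\sigma n)\big).$$

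This leaves two questions. The factor $1/\sigma$ is large exactly when the data are imbalanced: is it necessary? Moreover, the dimension and conditioning of the problem are hidden in $K$, and later bounds also contain the posterior error as a term. Must the threshold inherit that error?

The answer to both questions is no. Our contributions are as follows.

- For an arbitrary posterior learner, we remove $1/\sigma$ and both factors $\log n$ from the theorem of [1], and we replace (1) by a mean-square condition. A lower bound shows that the result is optimal for every positive rate $\pi\le1/2$ (Theorems 1 and 2).
- For the logistic model, which is the running example of [1], we give a one-pass algorithm that needs no covariance or margin condition. Its threshold error is of smaller order than the minimax error for the posterior (Theorem 3, our main result).
- We prove a matching lower bound for all $n$ and $d$, which also applies to batch methods (Theorem 4).

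Table 1: Bounds on $|\widehat\theta-\theta_*|$ at constant confidence. In the last row the norm bound of the model is fixed.

| | Condition on the posterior | Threshold error | One pass |
|---|---|---|---|
| OFO [2] | convergent estimates | asymptotic | Yes |
| FOFO [1] | uniform error $K/\sqrt t$ | $\widetilde O\big((1+K)/(\pi\sqrt n)\big)$ | Yes |
| Plug-in [6, 7] | $L_1$ error $\epsilon$ | $O(\epsilon/\pi+1/\sqrt{\pi n})$ | No |
| Theorems 1, 2 | $L_2$ error $\epsilon$ | $\Theta(\epsilon/\sqrt\pi+1/\sqrt{\pi n})$ | Yes |
| Theorems 3, 4 | logistic model only | $\Theta\big(\min\{\sqrt{d/(n\log ed)},(n\log en)^{-1/4}\}\big)$ | Yes |

## 2 Related Work

Zhao et al. [3] characterized the optimal threshold. Busa-Fekete et al. [2] learned it online with an asymptotic guarantee, and Liu et al. [1] supplied a rate. Kotłowski et al. [4] treated concave metrics. The recent SOLO algorithm [5] covers linear-fractional metrics, with regret of order $n^{-1/2}$ plus the square root of the average posterior error. In the batch setting, Chzhen [6] and Della Vecchia [7] analyzed plug-in thresholds, and the sampling term $1/\sqrt{\pi n}$ already appears there (see [7, Remark 3]). All of these finite-sample bounds contain the posterior error. By Theorem 4(b), no such bound can yield the rate of Theorem 3.

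Polynomial approximation and moment matching for nonsmooth functionals are due to Lepski, Nemirovski and Spokoiny [8] and were sharpened by Cai and Low [9]. They give logarithmic gains over plug-in estimators in Gaussian and discrete models [8, 9, 10], where the functional separates over coordinates. Ours does not separate, since it averages over an unknown feature distribution. Kong and Valiant [11] and Lee et al. [12] estimate optimal performance faster than a model can be learned, under stronger conditions on the features. In particular, the polynomial estimator of [12] uses well-conditioned covariances and known moments. Products of independent estimates are a known way to reduce bias; see [13].

We also borrow optimization tools. Lemma 1 is an inexact-gradient inequality of the type in [14]. Weighted averaging and its high-probability analysis follow [15, 16]. Algorithm 3 is a variant of streaming SVRG [17], and Lemma 3 is a finite-sample linear expansion in the spirit of [18]. The new component is a signed polynomial vote that adapts to the unknown noise level at each point, together with its analysis for arbitrary feature distributions.

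## 3 Preliminaries and Notations

The examples $(\mathbf x_t,y_t)$ are i.i.d., with $y_t\in\{0,1\}$. Let $\eta(\mathbf x)=\Pr(y=1\mid\mathbf x)$ and $\pi=\mathbb Ey>0$. We write $\mathbb E_{\mathbf x}$ for integration over a fresh feature vector, $\|f\|_p$ for the corresponding $L_p$ norm, $\|\mathbf w\|$ for the Euclidean norm, and $\Pi$ for projection.

The F-measure of a classifier is $F(f)=2\mathbb E_{\mathbf x}[\eta f]/(\pi+\mathbb E_{\mathbf x}f)$. By [3], its maximum $F_*$ is attained by thresholding $\eta$ at $\theta_*=F_*/2$, which is the unique root of
$$q(\theta)=\pi\theta-\mathbb E_{\mathbf x}(\eta-\theta)_+ .$$
As in [1], let $Q(\theta)=\frac12\mathbb E_{\mathbf x}(\eta-\theta)_+^2+\frac\pi2\theta^2$, so that $Q'=q$. The parameter in [1] is $\sigma=\pi+\Pr(\eta\ge1/2)\in[\pi,3\pi]$. Write $G(\theta)=Q(\theta)-Q(\theta_*)$. All difference quotients of $q$ lie in $[\pi,2]$, so
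$$\tfrac\pi2(\theta-\theta_*)^2\le G(\theta)\le(\theta-\theta_*)^2.\tag2$$

Let $s(z)=1/(1+e^{-z})$.

**Definition 1.** For $B\ge1$, the class $\mathcal P(d,B)$ consists of all distributions on $\mathbb R^d\times\{0,1\}$ with $\|\mathbf x\|\le1$ and $\eta(\mathbf x)=s(\mathbf w_*^\top\mathbf x)$ for some $\|\mathbf w_*\|\le B$.

For this class put $\Sigma=\mathbb E\,\mathbf x\mathbf x^\top$, $\|\mathbf w\|_\Sigma^2=\mathbf w^\top\Sigma\mathbf w$ and $\nu=s'(B)$. Then $\pi\ge\nu$. The all-positive classifier shows that $\theta_*\ge\pi/(1+\pi)$, so $\theta_*\in\mathcal W:=[\nu/2,1/2]$. Our target rate is
$$\mathcal R(n,d)=\min\Big\{\frac d{n\log(ed)},\ \frac1{\sqrt{n\log(en)}}\Big\}.$$

## 4 Online Threshold Learning Algorithms

### 4.1 An arbitrary posterior learner

Let $\widehat\eta_t$ be any $[0,1]$-valued estimate determined by the examples before $t$. Using it in place of $\eta$ biases the gradient of $Q$. The following lemma shows that the cost is quadratic in the posterior error and does not involve $\sigma$.

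**Lemma 1.** *For every bounded $h$ and every $\theta$,*
$$G(\theta)\le(\theta-\theta_*)\big(\pi\theta-\mathbb E_{\mathbf x}(h-\theta)_+\big)-\tfrac\pi2(\theta-\theta_*)^2+\tfrac12\|h-\eta\|_2^2 .$$

This suggests a weighted stochastic gradient method, which needs $O(1)$ memory beyond the posterior learner.

> **Algorithm 1** Weighted threshold descent
> 1. Let $T=\lfloor n/2\rfloor$, $\widehat\pi=\max\{1,\sum_{t\le T}y_t\}/T$ and $\theta_1=0$.
> 2. For $t=1,\dots,T$, set
> $$g_t=y_{T+t}\theta_t-(\widehat\eta_{T+t}(\mathbf x_{T+t})-\theta_t)_+,\qquad\theta_{t+1}=\Pi_{[0,1/2]}\Big(\theta_t-\frac{8g_t}{\widehat\pi t}\Big).$$
> 3. Return $\widehat\theta=\sum_{t\le T}t\theta_t/\sum_{t\le T}t$.

### 4.2 The logistic model

The difficult part of $q(\theta)$ is $\mathbb E_{\mathbf x}|\eta-\theta|$. We estimate it by averaging $(y-\theta)S(\mathbf x)$, where $S$ imitates the sign of $\eta-\theta$.

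The idea is as follows. Suppose that $k$ independent learners each have noise level $\omega$. A majority vote has bias of order $\omega/\sqrt k$, which only recovers what was lost by splitting the data. If $S$ is allowed to leave $[-1,1]$, the bias can be reduced to $\omega/k$.

For odd $r$, let $T_r$ be the Chebyshev polynomial, put $k=2r-1$, and define
$$P(t)=\frac{\int_0^t(T_r(u)/u)^2\,du}{\int_0^1(T_r(u)/u)^2\,du}=\sum_{j=1}^kc_jt^j,\qquad\mathsf S(t_1,\dots,t_k)=\sum_{j=1}^kc_j\,t_1\cdots t_j .$$

**Lemma 2.** *The polynomial $P$ is odd and nondecreasing, $P(1)=1$, and $\Gamma:=\sum_j|c_j|\le3\cdot9^r$. For $0<t\le1$,*
$$1-P(t)\le\frac{3(1-t)}{rt}.$$

Let $D_0$ be a large constant depending only on $B$, specified in Section A.5. Set
$$D=\max\big\{D_0,\ \min\{d,\sqrt{n\log(en)}\}\big\}.$$
Let $r$ be the largest odd integer not exceeding $(\log D)/20$, and put $k=2r-1$ and $\gamma=k/\sqrt D$. Thus $(\log D)/60\le k\le\log D$.

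Each learner casts a soft vote through $\psi(u)=\mathbb E\operatorname{sgn}(u+Z)$, where $Z$ is standard normal. The first three derivatives of $\psi$ are bounded by $1$ in absolute value. Let $\tilde s$ equal $s$ on $[-B,B]$ and continue along the tangent lines outside. Then $\nu\le\tilde s'\le1/4$, and $\tilde s'$ is $1$-Lipschitz.

> **Algorithm 2** Polynomial-vote F-measure optimization (PVFO)
>
> Set $\theta_0=1/2$, $h_0\equiv1/2$ and $m_1=\lceil D\rceil$. For $i=1,2,\dots$, while at least $(2k+1)m_i$ examples remain:
> 1. Set $\omega_i=\sqrt{D/m_i}$ and $\tau=s^{-1}(\theta_{i-1})$.
> 2. For $l=1,\dots,k$, compute $\widehat{\mathbf w}_l=\mathrm{LEARN}(h_{i-1},m_i)$ on fresh examples.
> 3. Let $S(\mathbf x)$ be $\mathsf S$ applied to the $k$ votes $\psi\big((\widehat{\mathbf w}_l^\top\mathbf x-\tau)/\omega_i\big)$.
> 4. Let $\widehat q_i$ be the average of $y\theta_{i-1}-(y-\theta_{i-1})\frac{1+S(\mathbf x)}2$ over the next $m_i$ examples.
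> 5. Set $\theta_i=\Pi_{\mathcal W}(\theta_{i-1}-\widehat q_i/2)$, $h_i(\mathbf x)=s\big(\frac1k\sum_l\widehat{\mathbf w}_l^\top\mathbf x\big)$ and $m_{i+1}=\lceil(1+\nu/4)m_i\rceil$.
>
> Return the last pair $(\theta_i,h_i)$ as $(\widehat\theta,\widehat\eta)$.

> **Algorithm 3** $\mathrm{LEARN}(h,m)$
> 1. Set $\lambda=1/(\gamma^2m)$ and $\mathbf w_1=0$. Let $\mathbf b$ be the average of $(y-h(\mathbf x))\mathbf x$ over $m$ examples.
> 2. On $m$ further examples, indexed by $t=1,\dots,m$, update
> $$\mathbf w_{t+1}=\mathbf w_t-\gamma\big[(\tilde s(\mathbf w_t^\top\mathbf x_t)-h(\mathbf x_t))\mathbf x_t-\mathbf b+\lambda\mathbf w_t\big].$$
> 3. Return $\frac1m\sum_{t\le m}\mathbf w_t$.

PVFO makes one pass and stores $O(d\log(ed))$ numbers. An example in its Step 4 costs $O(kd)$ operations, but such examples form a fraction $1/(2k+1)$ of each stage. The total time is therefore $O(nd)$.

## 5 Convergence and Optimality Results

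All proofs are in the supplement. We begin with an arbitrary posterior learner.

**Theorem 1 (Convergence of Algorithm 1).** *For every distribution, every $n\ge2$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$Q(\widehat\theta)-Q(\theta_*)\le\frac{244\log(4/\delta)+20\,\mathcal E}{n},\qquad\mathcal E=\sum_{t=T+1}^{2T}\|\widehat\eta_t-\eta\|_2^2 .$$

**Remark:** Under (1) we have $\mathcal E\le K^2\log(1/\delta)$. The gap is then $O((1+K^2)\log(4/\delta)/n)$ with probability $1-2\delta$. No union bound is needed if (1) is known only for each fixed $t$, at every level $\delta$. In that case $\mathbb E\exp(t\|\widehat\eta_t-\eta\|_2^2/(2K^2))\le2$, so the Jensen and Markov inequalities give $\mathcal E\le2K^2\log(2/\delta)$ with probability $1-\delta$.

**Theorem 2 (Optimality of Algorithm 1).** *Let $\pi\le1/2$, $\delta<1/4$, $\log(1/(4\delta))\le4n\pi$ and $\epsilon^2\le\pi/9$. Consider any estimator that receives $n$ examples and a function $h$ with $\|h-\eta\|_2\le\epsilon$. There is an instance on a countable feature space, with positive rate $\pi$, on which with probability at least $\delta$*
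$$Q(\widehat\theta)-Q(\theta_*)\ge\max\Big\{\frac{\log(1/(4\delta))}{5000\,n},\ \frac{\epsilon^2}{288}\Big\}.$$

Further progress must therefore use the structure of the model. The next two lemmas describe one stage of PVFO on $\mathcal P(d,B)$. In both, $h$ is a fixed $[0,1]$-valued function, $D\le m\le n/k$, and $\omega=\sqrt{D/m}$. The letter $C$ denotes constants depending only on $B$.

Let $\mathbf w_\lambda$ be the unique solution of $\mathbb E[(\tilde s(\mathbf w^\top\mathbf x)-y)\mathbf x]+\lambda\mathbf w=0$; the left side is the gradient of a strongly convex function. Using the first $m$ examples of LEARN, define
$$A=\big(\mathbb E[\tilde s'(\mathbf w_\lambda^\top\mathbf x)\mathbf x\mathbf x^\top]+\lambda I\big)^{-1},\qquad\boldsymbol\xi_i=(y_i-h(\mathbf x_i))\mathbf x_i-\mathbb E[(y-h(\mathbf x))\mathbf x],\qquad\mathbf M=\frac1m\sum_{i=1}^mA\boldsymbol\xi_i .$$

**Lemma 3.** *The output of $\mathrm{LEARN}(h,m)$ satisfies*
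$$\mathbb E\|\widehat{\mathbf w}-\mathbf w_\lambda-\mathbf M\|_\Sigma^2\le C\gamma\,(\omega^2+\|h-\eta\|_2^2).$$

**Lemma 4.** *A stage of PVFO with inputs $h$, $m$ and $\theta\in\mathcal W$ satisfies*
$$\mathbb E|\widehat q-q(\theta)|\le\frac Ck\Big(\omega+\frac{\|h-\eta\|_2^2}\omega\Big).$$

Combining the stages gives our main result.

**Theorem 3 (Convergence of PVFO).** *For all $n,d\ge1$ and every distribution in $\mathcal P(d,B)$, the following hold.*

*(a) $\mathbb E|\widehat\theta-\theta_*|\le C\sqrt{\mathcal R(n,d)}$.*

*(b) Let $\widetilde\theta$ be the median of the outputs on $\lceil8\log(1/\delta)\rceil$ consecutive blocks of equal size. With probability at least $1-\delta$,*
$$Q(\widetilde\theta)-Q(\theta_*)\le C\log(2/\delta)\,\mathcal R(n,d).$$
*With five blocks, $\mathbb E[Q(\widetilde\theta)-Q(\theta_*)]\le C\,\mathcal R(n,d)$.*

*(c) The classifier $f=\mathbb I[\widehat\eta\ge\widehat\theta]$ is F-measure consistent, with $\mathbb E[F_*-F(f)]\le C\sqrt{D/n}$.*

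**Theorem 4 (Optimality of PVFO).** *There is an absolute constant $c>0$ such that, for all $n,d,B\ge1$ and all estimators $\widehat\theta,\widehat\eta$ based on $n$ examples,*

*(a) $\sup_{\mathcal P(d,B)}\Pr\big(Q(\widehat\theta)-Q(\theta_*)\ge c\,\mathcal R(n,d)\big)\ge1/4$;*

*(b) $\sup_{\mathcal P(d,B)}\big(\mathbb E\|\widehat\eta-\eta\|_1\big)^2\ge c\min\{d/n,\ 1/\sqrt n\}$.*

**Remark:** For fixed $B$, the minimax gap is thus $\Theta(\mathcal R(n,d))$. Part (b) is a standard bound, included for comparison. In squared error, the threshold is easier than the posterior by a factor of order $\log(ed)$ when $d\le\sqrt n$, and of order $\sqrt{\log(en)}$ when $d\ge\sqrt{n\log(en)}$.

**Extension to Other Metrics.** The Jaccard coefficient equals $F/(2-F)$ and has the same optimal threshold, so all the threshold bounds apply to it. Since $F_*=2\theta_*$, they also give the minimax rate for estimating the best achievable F-measure.

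## 6 Conclusions

We determined the optimal rate for learning the F-measure threshold, both from a posterior estimate of given mean-square accuracy and directly in the logistic model. Both rates are attained in one pass.

The results are theoretical, and we report no experiments. Algorithm 1 has explicit absolute constants. PVFO needs to know $B$, its constants grow exponentially with $B$, and with our parameter choices the logarithmic gain appears only in very high dimension. The optimal dependence on $B$ and $\delta$ in Theorem 3 remains open.

# Supplementary Material

## A Missing Proofs

We use four standard tools.

- **Freedman-type bound.** If $Z_t\le1$ are martingale differences and $0<a\le1$, then $\sum_tZ_t\le a\sum_t\mathbb E_tZ_t^2+L/a$ with probability at least $1-e^{-L}$. Here $\mathbb E_t$ conditions on the past. This follows from $e^u\le1+u+u^2$ for $u\le1$.
- **Efron–Stein inequality** [19, Theorem 3.1]. If $V$ is a function of independent variables and $V^i$ does not depend on the $i$-th one, then $\operatorname{Var}V\le\sum_i\mathbb E(V-V^i)^2$.
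- **Lindeberg replacement.** For independent centered $X_i$ with total variance $v$, we have $|\mathbb Ef(\sum_iX_i)-\mathbb Ef(\sqrt vZ)|\le\sup|f'''|\sum_i\mathbb E|X_i|^3$.
- **Testing bounds** [20, Chapter 2]. The two error probabilities of a test sum to at least $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$. Also $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and $\mathrm{KL}\le\chi^2$.

### A.1 Proof of Lemma 1

The function $\varphi(u)=u_+^2/2$ is convex and $1$-smooth. Expand around $h-\theta$, using smoothness for $\varphi(\eta-\theta)$ and convexity for $\varphi(\eta-\theta_*)$. This gives
$$\varphi(\eta-\theta)-\varphi(\eta-\theta_*)\le-(\theta-\theta_*)(h-\theta)_++\tfrac12(h-\eta)^2 .$$
Take expectations and add the identity $\frac\pi2(\theta^2-\theta_*^2)=\pi\theta(\theta-\theta_*)-\frac\pi2(\theta-\theta_*)^2$. $\square$

### A.2 Proof of Lemma 2

Since $r$ is odd, $T_r(u)/u$ is an even polynomial. Hence $P$ is an odd nondecreasing polynomial with $P(1)=1$. Moreover, $|T_r(u)|=|\sin(r\arcsin u)|$ on $[-1,1]$.

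For $0\le u\le1/r$ we have $ru\le r\arcsin u\le1.6$, and $\sin a\ge0.6a$ on $[0,1.6]$. The denominator of $P$ is therefore at least $0.36r\ge r/3$. It follows that
$$1-P(t)\le\frac3r\int_t^1u^{-2}du=\frac{3(1-t)}{rt}.$$
By the recurrence $T_{j+1}=2uT_j-T_{j-1}$, the absolute coefficients of $T_r$ sum to at most $3^r$. This gives the bound on $\Gamma$. $\square$

### A.3 Proof of Theorem 1

Let $L=\log(4/\delta)\ge1$. If $\pi T<8L$, then $G(\widehat\theta)\le Q(\widehat\theta)\le\pi\le24L/n$ and we are done. Otherwise the Chernoff bounds give $\pi/2\le\widehat\pi\le2\pi$ with probability at least $1-2e^{-\pi T/8}\ge1-\delta/2$.

Put $\Delta_t=\theta_t-\theta_*$ and $\epsilon_t=\|\widehat\eta_{T+t}-\eta\|_2$. Then $|\Delta_t|\le1/2$, $|g_t|\le1$, and
$$\mathbb E_tg_t^2\le\pi/4+\|\widehat\eta_{T+t}\|_2^2\le3\pi+2\epsilon_t^2 .$$
Apply the Freedman-type bound twice, with $a=1$ and $a=1/12$. With probability at least $1-\delta/2$,
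$$\sum_tg_t^2\le6\pi T+4\mathcal E+L,\qquad\sum_t\frac tT\Delta_t(\mathbb E_tg_t-g_t)\le\frac\pi4\sum_t\frac tT\Delta_t^2+\frac{\mathcal E}{24}+12L.\tag3$$

Since projection is nonexpansive,
$$t\Delta_tg_t\le\frac{\widehat\pi t^2}{16}(\Delta_t^2-\Delta_{t+1}^2)+\frac4{\widehat\pi}g_t^2 .$$
Sum by parts, using $t^2-(t-1)^2\le2t$. On the events above,
$$\sum_t\frac tT\Delta_tg_t\le\frac\pi4\sum_t\frac tT\Delta_t^2+\frac8{\pi T}\sum_tg_t^2\le\frac\pi4\sum_t\frac tT\Delta_t^2+49+4\mathcal E.\tag4$$

Lemma 1 says that $G(\theta_t)\le\Delta_t\mathbb E_tg_t-\frac\pi2\Delta_t^2+\frac12\epsilon_t^2$. Multiply by $t/T$, sum, and use (3) and (4). The terms in $\Delta_t^2$ cancel, leaving $\sum_t(t/T)G(\theta_t)\le61L+5\mathcal E$. The claim follows from convexity of $G$ and $\sum_tt/T\ge n/4$. $\square$

### A.4 Proof of Theorem 2

We give one construction for each term and use whichever yields the larger bound.

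*Sampling term.* Let $u^2=\log(1/(4\delta))/(64n\pi)\le1/16$. Take three points with $h=\eta=1,\frac12,0$. Give them the masses $\pi(\frac12\pm u)$, $\pi(1\mp2u)$ and the remainder, which is at least $1/8$.

Both distributions have positive rate $\pi$. Their thresholds are $1/(\frac52\mp u)$, which differ by at least $8u/25$. Their $\chi^2$ divergence is at most $(16+32+16)\pi u^2$. Hence, under one of them, $|\widehat\theta-\theta_*|\ge4u/25$ with probability at least $\frac14e^{-64n\pi u^2}=\delta$. Now apply (2).

*Posterior term.* Put mass $\pi$ on a point with $h=2/3$, and spread mass $\pi$ evenly over $2n^2$ pairs of points with $h=1/3$. Put the remaining mass on a point with $h=0$. If $\eta=h$, then $\theta_*=1/3$.

For the alternative, let $\alpha=\epsilon/\sqrt\pi\le1/3$. Independently in each pair, raise $\eta$ by $\alpha$ at a uniformly chosen point and lower it by $\alpha$ at the other. The positive rate is still $\pi$, and $\|h-\eta\|_2=\epsilon$. Now $q(1/3)=-\pi\alpha/2$, and $q$ is $3\pi$-Lipschitz on $[0,1]$, so $\theta_*\ge1/3+\alpha/6$.

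The two laws of the sample agree unless some pair is visited twice, which has probability at most $1/2$. Hence on some instance $|\widehat\theta-\theta_*|\ge\alpha/12$ with probability at least $1/4$. Again apply (2). $\square$

### A.5 Proof of Lemma 3

Choose $D_0$ so that every $D\ge D_0$ satisfies
$$D\ge\max\{e^{20},4/\nu\},\qquad\gamma\le\min\{1/k,\ \nu/6,\ 1/(4C_1)\},$$
where $C_1$ is the constant in (10). The constants in this section and in (10) do not depend on $D_0$, so the choice is not circular. Note that $\lambda=\omega^2/k^2\le1$.

*The regularized target.* Take the inner product of the equation for $\mathbf w_\lambda$ with $\mathbf w_\lambda-\mathbf w_*$. Since $\eta(\mathbf x)=\tilde s(\mathbf w_*^\top\mathbf x)$, we get $\nu\|\mathbf w_\lambda-\mathbf w_*\|_\Sigma^2\le\lambda(\mathbf w_\lambda^\top\mathbf w_*-\|\mathbf w_\lambda\|^2)$. Hence
$$\|\mathbf w_\lambda\|\le B,\qquad\|\mathbf w_\lambda-\mathbf w_*\|_\Sigma\le C\omega/k.\tag5$$

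*The linear term.* We have $A\preceq I/\lambda$, $A\Sigma A\preceq A/\nu$, $\|\boldsymbol\xi_i\|\le2$ and $\mathbb E\boldsymbol\xi_i\boldsymbol\xi_i^\top\preceq\Sigma$. Furthermore,
$$\operatorname{tr}(A\Sigma)\le\min\{d/\nu,1/\lambda\}\le D/\nu.$$
The last step is clear if $d\le D$. Otherwise $D^2\ge n\log(en)$ and $k\le\log D\le\log n$, so $1/\lambda=mk^2/D\le nk/D\le D$.

Define $\ell(\mathbf x)=(\mathbf x^\top A\mathbf x/m)^{1/2}$, $X_i(\mathbf x)=\mathbf x^\top A\boldsymbol\xi_i/m$ and $v(\mathbf x)=\sum_i\mathbb EX_i(\mathbf x)^2$. The bounds above and the Cauchy–Schwarz inequality give
$$\ell\le\gamma,\qquad\mathbb E_{\mathbf x}\ell^2\le\omega^2/\nu,\qquad|X_i|\le2\gamma\ell,\qquad v\le\ell^2/\nu.\tag6$$
For fixed $\mathbf x$ we have $\mathbb E(\mathbf x^\top\mathbf M)^4\le3v^2+4\gamma^2\ell^2v$. Using also $\lambda A^2\preceq A$, we obtain
$$\mathbb E\|\mathbf M\|_\Sigma^2+\lambda\mathbb E\|\mathbf M\|^2\le C\omega^2,\qquad\mathbb E\,\mathbb E_{\mathbf x}(\mathbf x^\top\mathbf M)^4\le C\gamma^2\omega^2.\tag7$$

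*The recursion.* Condition on the first $m$ examples and put $\mathbf u=\mathbf w_\lambda+\mathbf M$. Let $\mathbf g_t$ be the bracket in Algorithm 3. Its conditional mean is $\bar{\mathbf g}(\mathbf w_t)$, where
$$\bar{\mathbf g}(\mathbf w)=\mathbb E[(\tilde s(\mathbf w^\top\mathbf x)-y)\mathbf x]+\lambda\mathbf w-A^{-1}\mathbf M .$$
Taylor expansion at $\mathbf w_\lambda$ gives $\bar{\mathbf g}(\mathbf u)=\mathbb E_{\mathbf x}[\varrho(\mathbf x)\mathbf x]$ with $|\varrho(\mathbf x)|\le(\mathbf x^\top\mathbf M)^2$.

Let $\mathbf d_t=\mathbf w_t-\mathbf u$ and $N_t=\|\mathbf d_t\|_\Sigma^2+\lambda\|\mathbf d_t\|^2$. Since $\tilde s'\ge\nu$,
$$\bar{\mathbf g}(\mathbf w_t)^\top\mathbf d_t\ge\nu N_t-\|\varrho\|_2\|\mathbf d_t\|_\Sigma\ge\frac\nu2N_t-\frac{\|\varrho\|_2^2}{2\nu}.$$
Since $\|\bar{\mathbf g}(\mathbf w_t)\|\le\frac14\|\mathbf d_t\|_\Sigma+\lambda\|\mathbf d_t\|+\|\varrho\|_2$, we also have
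$$\mathbb E_t\|\mathbf g_t\|^2\le\|\bar{\mathbf g}(\mathbf w_t)\|^2+\mathbb E_{\mathbf x}(\tilde s(\mathbf w_t^\top\mathbf x)-h)^2\le3\big(N_t+\|\varrho\|_2^2+W\big),$$
where $W=\|\mathbf u-\mathbf w_*\|_\Sigma^2+\|h-\eta\|_2^2$. As $\gamma\le\nu/6$, these bounds imply
$$\mathbb E_t\|\mathbf d_{t+1}\|^2\le\|\mathbf d_t\|^2-\tfrac{\gamma\nu}2N_t+C\gamma\|\varrho\|_2^2+3\gamma^2W .$$
Sum over $t$, remove the conditioning, and use convexity:
$$\mathbb E\|\widehat{\mathbf w}-\mathbf u\|_\Sigma^2\le C\,\mathbb E\Big[\frac{\|\mathbf u\|^2}{\gamma m}+\|\varrho\|_2^2+\gamma W\Big].$$
Finally $1/(\gamma m)=\gamma\lambda$, so (5) and (7) prove the lemma. $\square$

### A.6 Proof of Lemma 4

Put
$$\beta=1+\|h-\eta\|_2^2/\omega^2,\qquad g=\eta-\theta,\qquad z_*=\mathbf w_*^\top\mathbf x-\tau,\qquad z=\mathbf w_\lambda^\top\mathbf x-\tau .$$
The functions $g$ and $z_*$ have the same sign, and $|g|\le|z_*|$. On $[-1,1]^k$, the function $\mathsf S$ is bounded by $\Gamma\ge1$. It is affine in each coordinate, with slope at most $\Gamma$ in absolute value. Also $\mathsf S(t,\dots,t)=P(t)$.

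Given the learners, $\widehat q$ has mean $q(\theta)+\frac12\mathbb E_{\mathbf x}[|g|-gS]$ and standard deviation at most $2\Gamma/\sqrt m\le2\Gamma\gamma\omega$. It remains to control $\mathbb E_{\mathbf x}[|g|-gS]$. Let $L=\gamma^{-1/4}$ and $\mathcal N=\{\mathbf x:|z_*|\le L\omega\}$.

**Step 1: points far from the threshold.** For $z_*\ne0$ and any real $z'$, Markov's inequality gives
$$|\psi(z'/\omega)-\operatorname{sgn}z_*|\le2\Pr(|z'-z_*+\omega Z|\ge|z_*|)\le\frac{2((z'-z_*)^2+\omega^2)}{z_*^2}.$$
Since $P(\pm1)=\pm1$, it follows that outside $\mathcal N$
$$\big||g|-gS\big|\le\frac{2\Gamma}{L\omega}\sum_{l=1}^k\big((\mathbf x^\top(\widehat{\mathbf w}_l-\mathbf w_*))^2+\omega^2\big).$$
By Lemma 3, (5) and (7), the expected contribution of these points is at most $Ck\Gamma\beta\omega/L$.

**Step 2: linearizing the learners.** Let $\mathbf M_l$ be the linear term of learner $l$, and define
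$$U_l=\psi\big((z+\mathbf x^\top\mathbf M_l)/\omega\big),\qquad V=\mathbb E_{\mathbf x}[\mathbb I_{\mathcal N}\,g\,\mathsf S(U_1,\dots,U_k)].$$
On $\mathcal N$ we have $|g|\le L\omega$. Lemma 3 therefore gives
$$\mathbb E\big|\mathbb E_{\mathbf x}[\mathbb I_{\mathcal N}gS]-V\big|\le\Gamma L\sum_l\mathbb E\|\widehat{\mathbf w}_l-\mathbf w_\lambda-\mathbf M_l\|_\Sigma\le Ck\Gamma L\gamma^{1/2}\beta\omega .$$

**Step 3: the variance of $V$.** The variable $V$ depends on $km$ independent vectors $\boldsymbol\xi$. Let $V'$ be its value when one of them is replaced by $0$, and write $X(\mathbf x)=\mathbf x^\top A\boldsymbol\xi/m$ for that vector. Since $\mathsf S$ is affine in the affected vote, Taylor expansion of $\psi$ gives
$$V-V'=\mathbb E_{\mathbf x}[a(\mathbf x)X(\mathbf x)]+R,\qquad|a|\le\Gamma L,\qquad|R|\le\frac{\Gamma L}\omega\mathbb E_{\mathbf x}X^2,$$
where the function $a$ is independent of $\boldsymbol\xi$.

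Put $\mathbf a=\mathbb E_{\mathbf x}[a(\mathbf x)\mathbf x]$. Then
$$\nu\|A\mathbf a\|_\Sigma^2\le\mathbf a^\top A\mathbf a=\mathbb E_{\mathbf x}[a(\mathbf x)\,\mathbf x^\top A\mathbf a]\le\Gamma L\|A\mathbf a\|_\Sigma .$$
So the linear part $\mathbf a^\top A\boldsymbol\xi/m$ has second moment at most $(\Gamma L/(\nu m))^2$, with no factor of the dimension.

By (6), $\mathbb E_{\mathbf x}X^2$ is always at most $C\gamma^2\omega^2$, and its mean is at most $C\omega^2/m$. Thus $\mathbb ER^2\le C\Gamma^2L^2\gamma^2\omega^2/m$. Since $1/m\le\gamma^2\omega^2$, the Efron–Stein inequality yields
$$\operatorname{Var}V\le Ck\Gamma^2L^2\gamma^2\omega^2 .$$

**Step 4: Gaussian replacement.** The learners are independent and identically distributed. Hence $\mathbb EV=\mathbb E_{\mathbf x}[\mathbb I_{\mathcal N}\,gP(p)]$, where $p(\mathbf x)=\mathbb EU_1(\mathbf x)$. Define
$$p_0(\mathbf x)=\mathbb E\psi\big((z+\sqrt vZ)/\omega\big)=\psi\big(z/\sqrt{v+\omega^2}\big).$$
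Lindeberg replacement and (6) give
$$|p-p_0|\le\min\{2,\ C\gamma(\ell/\omega)^3\}\le C\gamma^{2/3}(\ell/\omega)^2 .$$
The polynomial $P$ is $k\Gamma$-Lipschitz on $[-1,1]$. Replacing $p$ by $p_0$ therefore changes $\mathbb EV$ by at most $Ck\Gamma L\gamma^{2/3}\omega$.

**Step 5: the bias.** Since $|P(p_0)|\le1$,
$$0\le|g|-gP(p_0)\le|z_*|-z_*P(p_0)\le2|z_*-z|+|z|-zP(p_0).$$
For $z\neq0$, put $u=|z|/\sqrt{v+\omega^2}$. Lemma 2 gives
$$|z|-zP(p_0)=|z|\big(1-P(\psi(u))\big)\le\frac{3\sqrt{v+\omega^2}}r\cdot\frac{u(1-\psi(u))}{\psi(u)}.$$
The last fraction is bounded on $(0,\infty)$. By (5) and (6),
$$0\le\mathbb E_{\mathbf x}\big[\mathbb I_{\mathcal N}(|g|-gP(p_0))\big]\le C\omega/k.\tag8$$

The sampling error and the errors in Steps 1–4 total at most $Ck\Gamma\gamma^{1/4}\beta\omega$. Our choice of $r$ gives $\Gamma\le3D^{0.11}$, so
$$k^2\Gamma\gamma^{1/4}\le3(\log D)^{9/4}D^{0.11-0.125}\le C.\tag9$$
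That total is therefore at most $C\beta\omega/k$. Adding (8) proves the lemma. $\square$

### A.7 Proof of Theorem 3

The definition of $D$ implies $k^3D\le Cn$. Since $u/\log(eu)$ is nondecreasing for $u\ge1$, it also implies $D/(nk)\le C\mathcal R(n,d)$.

Let $J$ be the number of completed stages. If $J=0$, then $n<(2k+1)\lceil D\rceil$, which forces $n\le C$. In that case (a) and (c) are trivial, so assume $J\ge1$. Every completed stage has $D\le m_i\le n/k$, and
$$1+\nu/4\le m_{i+1}/m_i\le1+\nu/2 .$$
Consequently $n<(2k+1)\sum_{i\le J+1}m_i\le Ckm_J$. This gives $\omega_J^2\le CkD/n$, and in particular $\omega_J\le C/k$.

*The functions $h_i$.* Let $e_i=\mathbb E\|h_i-\eta\|_2^2$. Given the past, the terms $\mathbf M_l$ of a stage are independent and centered. By (5), (7), Lemma 3 and $\gamma\le1/k$,
$$e_i\le C_1\omega_i^2/k+C_1\gamma\,e_{i-1}.\tag{10}$$
We have $e_0\le\omega_1^2$, $\omega_i^2\le2\omega_{i+1}^2$ and $C_1\gamma\le1/4$. Induction gives $e_{i-1}\le\max\{1,4C_1\}\,\omega_i^2$. Substituting into (10) gives $e_J\le C\omega_J^2/k\le CD/n$.

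*Part (a).* The map $\theta\mapsto\theta-q(\theta)/2$ fixes $\theta_*\in\mathcal W$ and is $(1-\nu/2)$-Lipschitz. Apply Lemma 4 conditionally on the past, and use the bound on $e_{i-1}$:
$$\mathbb E|\theta_i-\theta_*|\le(1-\nu/2)\,\mathbb E|\theta_{i-1}-\theta_*|+C\omega_i/k .$$
Since $(1-\nu/2)^J\le m_1/m_J\le2\omega_J^2$, unrolling gives
$$\mathbb E|\theta_J-\theta_*|\le2\omega_J^2+\frac{C\omega_J}k\sum_{j\ge0}\big((1-\nu/2)\sqrt{1+\nu/2}\big)^j\le\frac{C\omega_J}k\le C\sqrt{\frac D{nk}} .$$

*Part (b).* Let $N$ be the number of blocks. The function $n\mathcal R(n,d)$ is nondecreasing in $n$ and at least $1$. So the claim is trivial if $n<N$.

Otherwise $\mathcal R(\lfloor n/N\rfloor,d)\le2N\mathcal R(n,d)$, and each block has expected error at most $\epsilon=C\sqrt{N\mathcal R(n,d)}$. By the Markov and Hoeffding inequalities, the median has error at most $4\epsilon$ with probability at least $1-e^{-N/8}$. For $N=5$, a median error above $t\epsilon$ requires three such block errors, which has probability at most $10t^{-3}$. Its second moment is therefore $O(\epsilon^2)$. Both claims now follow from (2).

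*Part (c).* Using $F_*=2\theta_*$ and $q(\theta_*)=0$, as in [6, Lemma 1],
$$(\pi+\mathbb E_{\mathbf x}f)(F_*-F(f))=2\,\mathbb E_{\mathbf x}\big[(\eta-\theta_*)_+-(\eta-\theta_*)f\big].$$
The integrand vanishes unless $f$ disagrees with $\mathbb I[\eta\ge\theta_*]$. There it equals $|\eta-\theta_*|\le|\widehat\eta-\eta|+|\widehat\theta-\theta_*|$. Conclude using $\pi\ge\nu$, $e_J\le CD/n$ and the bound in part (a). $\square$

### A.8 Proof of Theorem 4

We use moment matching as in [8, 9]. To respect the norm constraint for $d$ as large as $\sqrt{n\log(en)}$, the priors must also have small second moments.

**Lemma 5.** *For every integer $r\ge1$ there are two symmetric laws on $[-1,1]$, with expectations $\mathbb E_\pm$, whose moments agree up to order $4r$ and which satisfy*
$$\mathbb E_\pm U^2\le4/r^2,\qquad\mathbb E_-|U|-\mathbb E_+|U|\ge1/(144r).$$

*Proof.* Let $\langle\cdot\rangle$ denote the average over the circle. Consider the Jackson kernel
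$$\mathcal J(\phi)=\Big(\frac{\sin r\phi}{\sin\phi}\Big)^4=\Big(\sum_{j=0}^{r-1}e^{\mathrm i(r-1-2j)\phi}\Big)^4=\sum_la_le^{\mathrm il\phi}.$$
The coefficients are nonnegative, are supported on even $l$ with $|l|<4r$, and sum to $r^4$. Counting terms gives $a_0\le r^3$. Since $\mathcal J\ge0$, every $a_l$ is at most $a_0$, so $a_0\ge r^3/4$.

Give $\phi$ the density $\mathcal J(\phi)(1\pm\cos8r\phi)/a_0$ with respect to the uniform law, and put $U=\sin\phi$. For $0\le j\le4r$, the function $\mathcal J\sin^j\phi$ has degree below $8r$, so it is orthogonal to $\cos8r\phi$. Thus both densities integrate to $1$ and the moments agree. Both laws are symmetric, and
$$\mathbb E_\pm U^2=\frac{\langle\mathcal J\sin^2\phi\rangle}{a_0}\le\frac{\langle(\sin r\phi/\sin\phi)^2\rangle}{a_0}=\frac r{a_0}\le\frac4{r^2}.$$
The Fourier coefficient of $|\sin\phi|$ at an even $l\neq0$ is $-b_0/(l^2-1)$, where $b_0=\langle|\sin\phi|\rangle>1/2$. Therefore
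$$\mathbb E_-|U|-\mathbb E_+|U|=\frac{2b_0}{a_0}\sum_l\frac{a_l}{(8r+l)^2-1}\ge\frac1{144r}.\qquad\square$$

**Proof of part (a).** Let $p=\min\{d-1,\lfloor\sqrt{n\log(en)}\rfloor\}$, and let $p_{\min}$ be a large absolute constant. All constants in this proof are absolute.

**Case 1: $p<p_{\min}$.** Here $\mathcal R(n,d)\le C/n$. Take $\mathbf x$ to be a fixed unit vector and $\eta\in\{\frac12,\frac12+\frac1{8\sqrt n}\}$. Both distributions lie in $\mathcal P(d,1)$, and the sample laws have total variation distance below $1/2$. The thresholds $\eta/(1+\eta)$ differ by at least $1/(32\sqrt n)$. The testing bound and (2) prove the claim.

**Case 2: $p\ge p_{\min}$.** Put $r=\lceil\log p\rceil$ and $\alpha=\kappa\sqrt{rp/n}$, where $\kappa>0$ is a small absolute constant. The choice of $p$ gives $rp\le Cn$ and $p^2\le Crn$. In particular, we may assume $\alpha\le1/6$.

Draw $U_1,\dots,U_p$ independently from one of the laws in Lemma 5. Set
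$$u_j=\alpha U_j,\qquad a=\tfrac38\alpha\big(\mathbb E_+|U|+\mathbb E_-|U|\big)\le\tfrac18 .$$
In orthonormal directions $\mathbf e_0,\dots,\mathbf e_p$, give $\mathbf w_*$ the coordinates
$$w_0=\sqrt2\log2,\qquad w_j=\sqrt2\big(s^{-1}(\tfrac13+u_j)+\log2\big).$$
The feature vector equals $(s^{-1}(\frac23-a)/w_0)\,\mathbf e_0$ with probability $1/2$, and equals $(\mathbf e_j-\mathbf e_0)/\sqrt2$ with probability $1/(2p)$ for each $j\ge1$. This law is supported on the unit ball and is the same under both priors. The posterior values are $\frac23-a$ and $\frac13+u_j$, so $\pi\ge1/4$.

*Membership in the model.* We have $w_0^2<0.97$ and $|w_j|\le11|u_j|$. Hence $\mathbb E_\pm\sum_{j\ge1}w_j^2\le484\,p\alpha^2/r^2\le C\kappa^2$. For small $\kappa$, it follows that $\|\mathbf w_*\|\le1$ with probability at least $15/16$ under each prior.

*Separation.* Direct computation gives
$$q(1/3)=\frac a3+\frac1p\sum_{j=1}^p\Big(\frac{u_j}6-\frac{(u_j)_+}2\Big).$$
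Under the two priors its means are $\pm\Delta$, where
$$\Delta=\frac\alpha8\big(\mathbb E_-|U|-\mathbb E_+|U|\big)\ge\frac\alpha{1152r}.$$
Its variance is at most $4\alpha^2/(r^2p)$. For large $p_{\min}$, Chebyshev's inequality puts $q(1/3)$ within $\Delta/2$ of its mean with probability at least $15/16$. The function $q$ is increasing and $2$-Lipschitz. On this event, therefore, $\theta_*\le\frac13-\frac\Delta4$ under the prior $+$, and $\theta_*\ge\frac13+\frac\Delta4$ under the prior $-$.

*Indistinguishability.* Condition on the features. Under either mixture, the label vectors at different support points are independent. The labels at the first support point have the same law under both.

Suppose that point $j\ge1$ occurs $N_j$ times. Relative to independent Bernoulli$(1/3)$ labels, its label vector has density $\mathbb E_\pm\prod_{i\le N_j}(1+\alpha U\chi_i)$, where $\chi_i=\frac92(y_i-\frac13)$. Under the reference law, products of the $\chi_i$ over distinct index sets are orthogonal, and $\mathbb E\chi_i^2=9/2$. The Cauchy–Schwarz inequality and moment matching give
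$$\mathrm{TV}_j^2\le\sum_{l>4r}\binom{N_j}l\Big(\frac{9\alpha^2}2\Big)^l .$$
Since $\mathbb E\binom{N_j}l=\binom nl(2p)^{-l}\le(en/(2pl))^l$, for small $\kappa$ we get
$$\mathbb E\,\mathrm{TV}_j^2\le\sum_{l>4r}(2\kappa^2)^l\le e^{-4r}\le p^{-4}.$$
The two mixtures of the full sample are thus within total variation distance $\sum_j\mathbb E\,\mathrm{TV}_j\le1/p\le1/8$.

*Conclusion.* Consider the test that chooses $+$ when $\widehat\theta<1/3$. Under one of the priors it errs with probability at least $7/16$. Remove the two exceptional events, each of probability at most $1/16$. It follows that some distribution in $\mathcal P(d,1)$ has $|\widehat\theta-\theta_*|\ge\Delta/4$ with probability at least $1/4$. By (2), on that event
$$G(\widehat\theta)\ge\frac{\Delta^2}{128}\ge\frac{c'p}{nr}\ge c\,\mathcal R(n,d).$$

**Proof of part (b).** This is Assouad's argument. Let $p=\min\{d,\lfloor\sqrt n\rfloor\}$ and $\alpha=\frac18\sqrt{p/n}$. Take $\mathbf x$ uniform on $\mathbf e_1,\dots,\mathbf e_p$, and set $\eta(\mathbf e_j)=\frac12\pm\alpha$ with independent uniform signs. Then $\|\mathbf w_*\|^2\le25p\alpha^2\le1$.

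Two sign patterns that differ in one place give sample laws with
$$\mathrm{KL}\le\frac np\cdot\frac{4\alpha^2}{15/64}=\frac4{15},$$
and hence $\mathrm{TV}\le1/2$. For each $j$, the Bayes risk of $|\widehat\eta(\mathbf e_j)-\eta(\mathbf e_j)|$ is therefore at least $\alpha(1-\mathrm{TV})\ge\alpha/2$. Averaging over $j$ proves the claim. $\square$
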